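\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\CP}{\mathit{CPre}}
\newcommand{\lift}{\mathit{lift}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\key}{\mathit{key}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\para}[1]{\smallskip\noindent\emph{#1}}

\title{Exponential Lower Bounds for\\ Set-Based Symbolic Algorithms with Few Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set-based symbolic algorithm sees its input through Boolean operations and
one-step predecessor operations on sets of vertices. It cannot ask for a vertex
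by name. Its \emph{symbolic space} is the number of sets that it stores. We prove
unconditional trade-offs between symbolic space and symbolic operations. They
hold for randomized algorithms with unlimited non-symbolic time and memory.
Consider inputs with $n$ vertices and algorithms with $k$ sets.
(1)~On game structures, where both players act within one step, three problems
require $2^{\Omega(n/4^k)}$ operations: mean-payoff games and energy games with
costs in binary, and the black-box progress measure problem with at most $n$
ranks. With $\log n+O(1)$ sets, polynomially many operations suffice. Hence the
symbolic space needed for polynomially many operations is $\Theta(\log n)$.
(2)~On ordinary graphs, with a predecessor operation but no successor operation,
we consider bisimilarity and model checking of fixpoint-free $\mu$-calculus
formulas with shared subformulas. Both require $2^{n^{\Omega(1)}}$ operations for
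every constant $k$, and $(1-o(1))\log\log n$ sets for quasi-polynomially many
operations. The lower bounds do not cover parity games.
\end{abstract}

\section{Introduction}

We show that a set-based symbolic algorithm which stores too few sets can be
forced to perform exponentially many operations, on problems for which
logarithmically many sets allow polynomially many.

\para{Set-based symbolic algorithms.}
The state spaces that arise in verification and synthesis are usually too large
to list, and may be infinite. Algorithms therefore manipulate whole sets of
states. They start from the sets that describe the specification and combine
them by Boolean and predecessor operations~\cite{dAHM01,HMR05}. We use the
formulation of this model by Chatterjee, Dvo\v{r}\'ak, Henzinger and
Svozil~\cite{CDHS18}.

\para{Symbolic resources.}
Two resources are charged: the number of operations on sets, and the number of
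sets stored at the same time. All other computation is free. A lower bound must
therefore hold against an algorithm that remembers everything it has seen and
can solve any explicit problem at no cost.

\para{Previous results.}
Let $n$ be the number of vertices and $d$ the number of priorities.
\begin{itemize}
\item \emph{Upper bounds.} Every progress measure with rank set $\W$ can be
computed with $O(n|\W|)$ controllable predecessor operations and $O(n)$
sets~\cite{CDHS18}. For one particular measure, the same paper lowers the space
to $O(d\log n)$, which solves parity games with quasi-polynomially many
operations. Jurdzi\'nski, Morvan and Thejaswini~\cite{JMT} lower it to
$O(\log d)$.
\item \emph{Lower bounds.} Strongly connected components, safety and liveness
require $\Omega(n)$ one-step operations~\cite{CDHL18}. Parys~\cite{Parys} gives
an $\Omega(n^2/\log n)$ bound for nested fixpoints of a black-box function. Both
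results allow any number of sets, and in the latter setting polynomially many
queries suffice~\cite{JC26}. Quasi-polynomial lower bounds are known for methods
based on universal trees~\cite{CDFJLP19,ANP21}, but they restrict how the
algorithm works.
\end{itemize}

\para{Open questions.}
The authors of~\cite{CDHS18} set the goal of minimizing both resources, and they
close by asking for lower bounds for parity games. Two more basic questions
about their model have, to our knowledge, no answer in the literature.
\begin{itemize}
\item \emph{Question 1.} How many sets does an efficient black-box algorithm for
progress measures need?
\item \emph{Question 2.} Can a bound on the symbolic space alone force
superpolynomially many operations for a standard polynomial-time problem on
ordinary graphs?
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Bounds proved in this paper. The last two columns give the symbolic
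space for polynomially many operations.}\label{tab}
\smallskip
\begin{tabular}{@{}lccc@{}}
\toprule
problem & operations, $O(1)$ sets & necessary & sufficient\\
\midrule
mean-payoff, energy, progress measures & $2^{\Omega(n)}$ &
 $(\frac12-o(1))\log n$ & $\log n+O(1)$\\
\quad on game structures (Thm.~\ref{thm:games})\\
bisimilarity, modal model checking & $2^{n^{\Omega(1)}}$ &
 $(1-o(1))\log\log n$ & $\log n+O(1)$\\
\quad on graphs (Thm.~\ref{thm:graphs})\\
\bottomrule
\end{tabular}
\end{table}

\para{Our contributions.}
We answer Question~1 for game structures, and Question~2 in the affirmative
(Table~\ref{tab}).
\begin{itemize}
\item First, we consider game structures, in which one step consists of a move
and a reply. This is the usual setting of symbolic synthesis, and the algorithm
of~\cite{CDHS18} applies to it because it uses only the controllable
predecessor. With $k$ sets, the progress measure problem requires
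$2^{\Omega(n/4^k)}$ operations even if $|\W|\le n$. The same holds for
mean-payoff and energy games with costs in binary. For all three problems,
$\Theta(\log n)$ sets are necessary and sufficient for polynomially many
operations.
\item Second, we consider ordinary graphs with exactly the operations
of~\cite{CDHS18}. If an algorithm decides bisimilarity, or model checks modal
formulas with shared subformulas, using $k$ sets and $T$ operations, then
\[
 2^k\,(k+\log\log T)=\Omega(\log n).
\]
On our hard instances, a constant number of additional sets reduces the number
of operations from exponential to polynomial. We also obtain an
$\Omega(\log\log n)$ space bound for game graphs with an objective given by a
finite automaton.
\end{itemize}
We prove no lower bound for parity games. The first result shows that an
algorithm for them on game structures, with $o(\log n)$ sets and
quasi-polynomially many operations, cannot come from a black-box treatment of
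progress measures.

\para{Other related works.}
The second proof borrows from graph pebbling~\cite{PTC77,LT82}. In particular it
uses stacked expanders~\cite{RD16} and graphs whose depth survives edge
deletions~\cite{EGS75,Sch83}. It also uses set families with few traces, as
studied in~\cite{BR95,AMS19}. Pebbling bounds do not transfer directly, because a
single set can carry a pebble on every vertex. Our new ingredient is a nesting of
pebbling graphs in which the different levels cannot share their storage.
Encoding many sets in logarithmically many is a standard
device~\cite{CDHS18,JMT}. The size of the data structure for one set, which our
model ignores, is studied in~\cite{LS10}.

\section{Preliminaries}

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. A set \emph{separates} two
vertices if it contains exactly one of them.

\subsection{Basic Definitions}

\para{Game Structures and Graphs.}
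A \emph{game structure} has a finite vertex set $V$. Each $v\in V$ has a nonempty
family $\M(v)$ of nonempty subsets of $V$, called \emph{moves}. At $v$, player
Even chooses a move and player Odd chooses the next vertex from it. We define
\[
 \CP(X)=\{v\mid \exists M\in\M(v): M\subseteq X\},\qquad
 \Pre(X)=\{v\mid \exists M\in\M(v): M\cap X\ne\emptyset\}.
\]
The controllable predecessor of Odd is $V\setminus\CP(V\setminus X)$. A
\emph{game graph} is the special case in which every vertex has only singleton
moves (it belongs to Even) or only one move (it belongs to Odd). In a
\emph{graph} all moves are singletons, so $\CP=\Pre$.

\para{Mean-Payoff and Energy Games.}
Each vertex has an integer cost of absolute value at most $W$. Even wins a play
of the \emph{mean-payoff game} if the limit superior of the average cost is at
most~0. She wins a play of the \emph{energy game} if the partial sums of the
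costs are bounded above. The two games have the same winner at every
vertex~\cite{BFLMS08}. The problem is to decide who wins from a given vertex.

\para{Progress Measures.}
Each vertex $v$ has a label $\alpha(v)$. We are given a finite total order $\W$
of \emph{ranks} with maximum $\top$, and a function $\lift$ from ranks and labels
to ranks that is monotone in the rank. The \emph{progress measure} is the least
$\rho:V\to\W$ such that
\[
 \rho(v)=\lift\Bigl(\min_{M\in\M(v)}\max_{u\in M}\rho(u),\ \alpha(v)\Bigr)
 \qquad\text{for all }v\in V.
\]
On game graphs this is the definition of~\cite{CDHS18}. The problem is to decide
whether a given vertex has rank~$\top$.

\para{Model Checking and Bisimilarity.}
Here the input is a graph with atomic propositions. Modal formulas are built from
propositions with $\neg$, $\wedge$, $\vee$ and $\Diamond$, where $\Diamond$ is
interpreted by $\Pre$. They are the fixpoint-free formulas of the $\mu$-calculus.
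The size of a formula is its number of distinct subformulas. Model checking asks
whether a given vertex satisfies a given formula. Bisimilarity asks whether two
given vertices are bisimilar, that is, satisfy the same modal formulas. Both
problems are in polynomial time for explicit graphs.

\subsection{Symbolic Model of Computation}

\para{Operations and Space.}
The algorithm has read-only \emph{input sets}: $V$, the vertices of each cost,
label, proposition or owner, and the singletons of the given vertices. It also
has $k\ge1$ set variables, which are initially empty. Only these count as
symbolic space. The \emph{basic operations} are $\cup$, $\cap$, $\setminus$ and
the tests $\subseteq$, $=$. The \emph{one-step operations} are $\Pre$ and $\CP$.
The costs, the function $\lift$ and the formula are given explicitly, and
non-symbolic computation is unrestricted.

As in~\cite{CDHS18}, there is no operation that returns a vertex by name. With
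such an operation, any set could be rebuilt from a list in the non-symbolic
memory, and symbolic space would not be a meaningful resource.

\para{Runs and Colors.}
Our lower bounds count only one-step operations. So we view a run as a sequence
of \emph{steps}. Step $t$ applies a one-step operation to an \emph{argument}
$S_t$, which is a Boolean combination of the variables and the input sets. It
then replaces the variables by Boolean combinations of their old values, the
input sets and the \emph{result}. Time $t$ is the moment after step $t$. An
\emph{interval} $[t,t']$ has the times $t,\dots,t'$ and the steps
$t+1,\dots,t'$. Intervals are \emph{disjoint} if they share no step.

The \emph{color} of a vertex at a given time records which variables contain it.
There are $K=2^k$ colors, and at time~0 all vertices have the same color. The
next lemma is immediate from the definition of a step, and we use it throughout.

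\begin{lemma}\label{lem:color}
Let $u$ and $v$ lie in the same input sets and have the same color at time $t-1$.
Then $S_t$ does not separate them. They have the same color at time $t$ unless
the result of step $t$ separates them.
\end{lemma}

Algorithms may be randomized with error at most $1/3$. Resources are measured in
the worst case.

\begin{lemma}\label{lem:adv}
Let two instances have the same input sets and explicit data but different
answers. With probability at least $1/3$, the run of a correct algorithm on the
first instance contains a step whose result would differ on the second.
\end{lemma}
\begin{proof}
For every choice of random bits without such a step, the two runs coincide. The
acceptance probabilities differ by at least $1/3$.
\end{proof}

\section{Tight Bounds for Game Structures}\label{sec:games}

\para{Key Idea.}
The game consists of square grids. The input sets reveal the rows of a grid,
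while the values of its vertices are sorted by columns. To split row $r$ of a
grid, the algorithm must cut the preceding grid exactly at column $r$, in all
rows at once. A row with $K$ colors remembers fewer than $K$ cuts. So one pass
over the columns of a grid costs several passes over the preceding grid.

\subsection{The Lower Bound}

\para{The Games $\Gamma$ and $\Gamma'$.}
Let $s\ge3$ and $D\ge2$. The vertices are $z$ and the triples $(\ell,r,c)$ with
\emph{stage} $\ell\in[D]$, \emph{row} $0\le r<s$ and \emph{column} $0\le c<s$.
The \emph{position} of $(\ell,r,c)$ is $sc+r$. For a position $p$, the family
$\M_\ell(p)$ consists of
\begin{enumerate}
\item[(i)] the set of all vertices of stage $\ell$ with position at most $p$;
\item[(ii)] the singleton of each vertex of stage $\ell$ whose column is greater
than $\lfloor p/s\rfloor$;
\item[(iii)] the whole stage $\ell$.
\end{enumerate}
The minimum over these moves of the largest position in the move is $p$. Vertices
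of stage~1 have the single move $\{z\}$, and $\M(\ell+1,r,c)=\M_\ell(sr+c)$. We
set $\M(z)=\M_D(s)$ in $\Gamma$ and $\M(z)=\M_D(s+1)$ in $\Gamma'$.

\begin{lemma}\label{lem:answers}
For each of the three problems there are costs or labels, common to $\Gamma$ and
$\Gamma'$ and constant on every row of the stages $\ell\ge2$, such that the
answers at $z$ differ. We can take $W<s^{D+1}$ and $|\W|=s^2+1$.
\end{lemma}
\begin{proof}
Let $\cost(z)=-s$, and
\[
 \cost(1,r,c)=s^{D-1}(sc+r),\qquad
 \cost(\ell+1,r,c)=r\,(s^{D-\ell-1}-s^{D-\ell+1}).
\]
Under optimal play, the total cost from $(\ell,r,c)$ up to but excluding $z$ is
$s^{D-\ell}(sc+r)$. This follows by induction from
\[
 \cost(\ell+1,r,c)+s^{D-\ell}(sr+c)=s^{D-\ell-1}(sc+r).
\]
Every play returns to $z$ every $D+1$ steps. One such round has value 0 in
$\Gamma$ and value 1 in $\Gamma'$. So Even wins the mean-payoff and the energy
game in $\Gamma$, and loses both in $\Gamma'$.

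For progress measures let $\W=\{0,\dots,s^2-1,\top\}$, where we read $\top$ as
$\infty$. Each vertex of stage~1 has its own label, whose lift is constantly the
position of that vertex. Row $r$ of a later stage has the lift
$x\mapsto r+s\cdot\min(s-1,\max(0,x-sr))$. The lift of $z$ is $\top$ if $x>s$,
and 0 otherwise. By induction on the stage, the rank of each triple is its
position. Hence $\rho(z)=0$ in $\Gamma$ and $\rho(z)=\top$ in $\Gamma'$.
\end{proof}

Because of the moves (iii), $\Pre$ never separates two vertices of one stage, and
it is the same in $\Gamma$ and $\Gamma'$. So only $\CP$ matters. A step
\emph{focuses} on column $c$ of stage $\ell$ if its argument contains all earlier
columns of this stage, no vertex of a later column, and some but not all of
column $c$. A step focuses on at most one column of each stage.

Let $p<p'$ be positions in column $c$. Suppose that a set $X$ contains a move of
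exactly one of $\M_\ell(p)$ and $\M_\ell(p')$. Then $X$ contains none of the
common moves (ii). It contains move (i) for $p$, but not move (i) for $p'$. So a
step with argument $X$ focuses on column $c$. This has two consequences.
\begin{enumerate}
\item[(F1)] If the result of a step separates two vertices in row $r$ of stage
$\ell+1$, then the step focuses on column $r$ of stage $\ell$.
\item[(F2)] If the result of a step differs between $\Gamma$ and $\Gamma'$, then
the step focuses on column 1 of stage~$D$.
\end{enumerate}
An \emph{$\ell$-sweep} is an interval that focuses on every column of stage
$\ell$.

\begin{lemma}\label{lem:sweep}
Let $\ell\ge2$. An interval that focuses on more than $2K$ columns of stage
$\ell$ is an $(\ell-1)$-sweep.
\end{lemma}
\begin{proof}
Suppose that the interval never focuses on column $r$ of stage $\ell-1$. By (F1)
and Lemma~\ref{lem:color}, every argument in the interval meets row $r$ of stage
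$\ell$ in a union of the color classes that this row has at the start. At most
$K-1$ of these unions are nonempty proper initial segments of the row. An
argument that focuses on column $c$ meets the row in the initial segment of
length $c$ or $c+1$. The lengths $0$ and $s$ each account for one column, and
every other length for two. So at most $2(K-1)+2=2K$ columns are focused on.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $b=\lfloor s/(2K+1)\rfloor$. An algorithm with $k$ sets that solves one of
the three problems on $\Gamma$ and $\Gamma'$ needs at least $b^{D-1}$ steps.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:adv} and~\ref{lem:answers} and by (F2), some run on $\Gamma$
focuses on column 1 of stage $D$. The argument of that step separates column 0
from column 2 in every row. Each row has a single color at time~0, so each was
split by an earlier result. By (F1) the run is a $(D-1)$-sweep.

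An $\ell$-sweep can be cut into $b$ disjoint intervals that each focus on at
least $2K+1$ columns of stage $\ell$. For $\ell\ge2$ these are $(\ell-1)$-sweeps
by Lemma~\ref{lem:sweep}. So the run contains $b^{D-2}$ disjoint 1-sweeps, and
each has at least $s\ge b$ steps.
\end{proof}

\subsection{The Matching Upper Bound}

We use a theorem of Chen, Li and Yannakakis~\cite{CLY24}. Let
$\Phi:[0,1]^m\to[0,1]^m$ be a $\lambda$-contraction in the maximum norm. Then a
point $x$ with $\|\Phi(x)-x\|_\infty\le\varepsilon$ can be found with a number of
evaluations of $\Phi$ that is polynomial in $m$, $\log(1/\varepsilon)$ and
$\log(1/(1-\lambda))$.

\begin{proposition}\label{prop:upper}
With $\log n+O(1)$ sets, the following numbers of symbolic operations suffice:
$\mathrm{poly}(n)$ for bisimilarity and model checking, $\mathrm{poly}(n,|\W|)$
for progress measures, and $\mathrm{poly}(n,\log W)$ for mean-payoff and energy
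games.
\end{proposition}
\begin{proof}
We maintain a partition of $V$ that refines the input sets. The block number of
each vertex is stored in binary in $\lceil\log n\rceil$ sets. With $O(1)$ further
sets and $O(n\log n)$ basic operations, we can assemble any union of blocks, or
compare a set with every block, or split the blocks by a set. Whenever a one-step
result is not a union of blocks, we split and restart the procedures below. This
happens fewer than $n$ times.

For graphs we compute $\Pre$ of every block. If no restart occurs, we know an
explicit quotient that is bisimilar to the graph, and we answer from it.

For a function $x$ on $V$, we have $\min_{M\in\M(v)}\max_{u\in M}x(u)\le\theta$
if and only if $v\in\CP(\{u\mid x(u)\le\theta\})$. If $x$ is constant on blocks,
then $n$ one-step operations evaluate this expression at all vertices. Unless we
restart, the outcome is again constant on blocks. So we can compute the progress
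measure by at most $n|\W|$ rounds of iteration from the least function.

For mean-payoff games we use the reduction to discounted games~\cite{ZP96}. Let
$1-\lambda=1/(16n^2W)$ and
\[
 \Phi(x)(v)=(1-\lambda)\,\frac{\cost(v)+W}{2W}
 +\lambda\min_{M\in\M(v)}\max_{u\in M}x(u).
\]
Reading $\Phi$ at one fixed vertex per block gives a $\lambda$-contraction on the
functions that are constant on blocks. We apply~\cite{CLY24} to it with
$\varepsilon=(1-\lambda)^2$, and evaluate $\Phi$ once more at the output $x$. If
no restart occurs, then $\|\Phi(x)-x\|_\infty\le\varepsilon$ on all of $V$. So
$x$ is within $1-\lambda$ of the discounted value.

Both the discounted and the mean-payoff game have optimal positional
strategies~\cite{ZP96}, where a position of Odd is a move of Even. A pair of
positional strategies produces a lasso with at most $n$ vertices. On such a lasso
the discounted and the mean normalized cost differ by at most $2n(1-\lambda)$.
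Hence $x$ is within $(2n+1)(1-\lambda)<1/(4nW)$ of the normalized mean-payoff
value. That value is either at most $1/2$ or at least $1/2+1/(2nW)$, so $x$
determines the winner.
\end{proof}

In Proposition~\ref{prop:lower} take $s=4K+2\le5K$ and
$D=\lfloor(n-1)/s^2\rfloor\ge n/s^2-1$. Together with
Proposition~\ref{prop:upper} this gives our first theorem.

\begin{theorem}\label{thm:games}
Let $n>50\cdot4^k$. On game structures with at most $n$ vertices, every set-based
symbolic algorithm with $k$ sets needs at least
\[
 2^{\,n/(25\cdot4^k)-2}
\]
one-step operations for each of the following problems: mean-payoff games with
$O(n)$-bit costs, energy games with $O(n)$-bit costs, and progress measures with
at most $n$ ranks. For polynomially many symbolic operations,
$(\frac12-o(1))\log n$ sets are necessary and $\log n+O(1)$ sets are sufficient.
\end{theorem}

\begin{remark}
For fixed $k$ and growing $s$ and $D$, the bound of Proposition~\ref{prop:lower}
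is $W^{1-o(1)}$. So in constant symbolic space, the pseudo-polynomial dependence
on the costs cannot be avoided.
\end{remark}

\section{Lower Bounds for Graphs}\label{sec:graphs}

The previous proof relies on a $\CP$ operator that is informative only on very
precise arguments. On a graph, $\Pre(X)$ is the union of the sets $\Pre(\{w\})$
with $w\in X$, and we need a different construction.

\para{Key Idea.}
We use a very dense graph, so that $\Pre$ is informative only on sets of a few
vertices. Certain vertices, the \emph{tokens}, form a pebbling graph: to isolate
a token, the algorithm must first isolate several earlier ones. It can avoid
exponential recomputation only by keeping many tokens partly isolated. We nest
$\Theta(K)$ such pebbling graphs in a forest, so that a partly isolated token has
a color that is missing from one of its subtrees. Further vertices, the
\emph{addresses}, force all levels of the forest to be in this state at the same
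time. The average number of colors in a subtree then grows by a constant from
each level to the next, and finally exceeds $K$.

\subsection{Three Combinatorial Tools}

\para{Expanders.}
There is a constant $\Delta$ with the following property. For every $m$ there is
a $\Delta$-regular bipartite multigraph with $m$ vertices on each side, in which
any set of at least $m/2$ left vertices and any set of at least $m/8$ right
vertices span at least $\Delta m/32$ edges. This is standard: for a union of
$\Delta$ random perfect matchings, each of the at most $4^m$ pairs of sets fails
with probability $e^{-\Omega(\Delta m)}$.

\para{Robust Depth.}
Let $h\ge8$ be even and $L=2^h$. A \emph{layer} is a string in $\{0,1\}^h$. For
every $i\in[h]$ and all $x,y\in\{0,1\}^h$ there is one \emph{link}
\[
 x_1\dots x_{i-1}\,0\,x_{i+1}\dots x_h\ \longrightarrow\
 x_1\dots x_{i-1}\,1\,y_{i+1}\dots y_h .
\]
So there are $hL^2$ links, counted with multiplicity. Each of them goes up in the
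lexicographic order.

\begin{lemma}\label{lem:depth}
Let at most a $2^{-20}$ fraction of the links be bad and the others good. Let $Z$
be a set of at least $L/3$ layers. Then some path of $\sqrt L$ good links ends
in~$Z$.
\end{lemma}
\begin{proof}
Let $f(x)$ be the length of a longest path of good links that ends in $x$. Every
link along which $f$ does not increase is bad. Let $X$ be a uniformly random
layer, and let $H$ denote entropy. Fix $i$ and a prefix $p$ of length $i-1$. Let
$a_u$ and $b_u$ be the probabilities of $f(X)=u$ given the prefixes $p0$ and
$p1$. Then $\beta_p=\sum_{u\ge u'}a_ub_{u'}$ is at most the fraction of bad links
among the links with this $i$ and $p$. The binary entropy of $t$ is at most
$2\sqrt{t(1-t)}$, so
\[
 H\bigl(X_i\mid f(X),\,X_{<i}=p\bigr)\le\sum_u\sqrt{a_ub_u}
 \le\Bigl(2\sum_{u\ge u'}\sqrt{a_ub_{u'}}\sqrt{a_{u'}b_u}\Bigr)^{1/2}
 \le\sqrt2\,\beta_p^{1/4}.
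\]
The last step is the Cauchy--Schwarz inequality. The chain rule and concavity
give $H(X\mid f(X))\le\sqrt2\cdot2^{-5}h<h/12$.

If $f<\sqrt L$ on $Z$, then conditioning on the event $X\in Z$ gives
$H(X\mid f(X))\ge\frac13\bigl(\log\frac L3-\log\sqrt L\bigr)\ge h/12$. This is a
contradiction.
\end{proof}

\para{Families with Few Traces.}
The \emph{trace} of a set $F$ on a set $A$ is $F\cap A$.

\begin{lemma}\label{lem:trace}
Let $q\ge8$ and $M\ge16q^2$. There is a family $\mathcal F$ of at least
$M4^{q-1}$ subsets of $[M]$, each of size at least 2, with the following
properties.
\begin{enumerate}
\item[(a)] For every $F\in\mathcal F$ there is a $q$-element set $\widehat F$
that contains every $F'\in\mathcal F$ with $F\subseteq F'$.
\item[(b)] On every $A\subseteq[M]$ with $|A|\le M/2$, the family has at most
$4M3^q$ distinct traces.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $M2^q$ independent uniformly random $q$-element sets $C_i\subseteq[M]$.
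There are at least $M2^{2q-1}$ pairs $(i,F)$ with $F\subseteq C_i$ and
$|F|\ge q/2$. Such a pair is \emph{spoiled} if $F\subseteq C_{i'}$ for some
$i'\ne i$. This has probability at most
$M2^q(q/M)^{q/2}=M(4q/M)^{q/2}\le1/M$. So with probability at least $1-2/M$, at
most half of the pairs are spoiled. Let $\mathcal F$ consist of the sets $F$ of
the unspoiled pairs $(i,F)$, and put $\widehat F=C_i$. These sets are distinct
and satisfy~(a).

Fix $A$ and let $Y_i=2^{|C_i\cap A|-q}\in[0,1]$. The number of traces is at most
$2^q\sum_iY_i$. The expected number of subsets of $C_i$ that lie in $A$ is at
most $\sum_t\binom qt2^{-t}=(3/2)^q$. So
$\sum_i\mathbb E\,Y_i\le\mu:=M(3/2)^q$. Since $2^y\le1+y$ on $[0,1]$, we have
$\mathbb E\,2^{\sum_iY_i}\le e^\mu$. Hence $\sum_iY_i\ge4\mu$ has probability at
most $2^{-2\mu}\le2^{-2M}$. By a union bound, (b) fails with probability at most
$2^{-M}$.
\end{proof}

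\subsection{The Hard Graph}

\para{Parameters.}
Fix $k\ge1$ and a bound $T\ge2$ on the number of steps. Let $h\ge8$ be the least
even integer such that $L=2^h$ satisfies $\sqrt L>\log T$. Put
\[
 \eta=2^{-25},\quad \delta=\frac{\eta}{16(\Delta+1)K},\quad
 g=\frac{4K}{\eta}+2,\quad B=\Bigl(\frac{512KL}{\delta}\Bigr)^5,\quad
 P=B\Delta hL^2,\quad m_j=BP^j .
\]
Let $q$ be least with $4^{q-1}\ge P$. Since $P\le B^2$, we have
$8\le q\le\log B+2$. Hence $16q^2\le B$ and $qK\le B$. The numbers $\delta m_j/4$
and $m_j/16$ are integers.

\para{Tokens and Wires.}
For $0\le j\le g$, the \emph{tokens} of level $j$ form the set
$\T_j=\{0,1\}^h\times[m_j]$. Different levels are disjoint. The token $(x,y)$
lies in layer $x$ and in \emph{group} $y$.

For $j<g$ fix an expander with $m_j$ vertices on each side. For each link
$x\to x'$ and each expander edge from a left vertex $y$ to a right vertex $y'$,
there is a \emph{wire} with \emph{tail} $(x,y)$ and \emph{head} $(x',y')$. Let
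$E_j$ be the set of these wires, with parallel wires kept distinct. Each group
has $\Delta hL^2$ incoming wires and equally many outgoing wires. In particular
$m_{j+1}=B|E_j|$. Wires are auxiliary objects and are not edges of the graph.

\para{The Forest.}
We assign $B$ groups of level $j+1$ to each wire in $E_j$, so that every group is
assigned once. The tokens and wires are the nodes of a forest. The children of a
token are its incoming wires. The children of a wire are the tokens of the groups
assigned to it. For a node $x$, let $\Sub(x)$ be the set of tokens in the subtree
rooted at $x$.

\para{Addresses and Keys.}
Each level has a set $\A_j$ of $|\T_j|$ \emph{addresses}. The set $\A_0$ is an
arbitrary linearly ordered set. For $j\ge1$, the set $\A_j$ consists of
$P|\T_{j-1}|=|\T_j|$ members of the family of Lemma~\ref{lem:trace} on the ground
set $\T_{j-1}$. We have $4^q<16P$ and $(3/4)^q\le B^{-1/5}$. So on any set of at
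most half of the tokens of $\T_{j-1}$, the number of traces of $\A_j$ is at most
\begin{equation}\label{eq:traces}
 4|\T_{j-1}|\,3^q\le64\,|\T_j|\,B^{-1/5}=\delta m_j/(8K).
\end{equation}
Every node of the forest has a \emph{key}. On $\T_j$, the map $\key$ is any
bijection onto $\A_j$. The key of a wire is its tail.

\para{The Graph $G$.}
The vertices are the tokens, the addresses and two further vertices $a$ and $b$.
There is an edge from $u$ to $w$ if and only if $u\notin N(w)$, where $N(w)$ is
the union of
\begin{itemize}
\item the sets $\Sub(x)$ of all nodes $x$ with $\key(x)=w$;
\item the set $\{F\in\A_{j+1}\mid w\in F\}$, if $w\in\T_j$ and $j<g$;
\item the next address of $\A_0$ after $w$, if $w\in\A_0$ is not the last one.
\end{itemize}
In particular $N(a)=N(b)=\emptyset$, and $a$ and $b$ have edges to all vertices.
We have
\[
 V\setminus\Pre(S)=\bigcap_{w\in S}N(w).
\]
There are two propositions. One holds on $\A_0$, and the other holds at the first
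address of $\A_0$. The given vertices are $a$ and $b$. So the input sets never
separate two tokens, or two addresses of a level $j\ge1$. The number of vertices
is
\begin{equation}\label{eq:size}
 |V|\le2+4LBP^g=(K\log T)^{O(K)}.
\end{equation}
For $F\in\A_g$, let $G_F$ be $G$ without the edge from $a$ to $F$.

\begin{lemma}\label{lem:formula}
There is a modal formula $\varphi$ of size $O(|V|\log|V|)$ that holds at $a$ in
$G$ and fails at $a$ in every $G_F$. The vertices $a$ and $b$ are bisimilar in
$G$ and in no $G_F$.
\end{lemma}
\begin{proof}
Let $w'$ be the address after $w$ in $\A_0$, let $v$ be a token, and let $F$ be
an address of a level $j\ge1$. Then
\begin{align}
 \{w'\}&=N(w)\cap\A_0,\label{eq:first}\\
 \{v\}&=N(\key(v))\setminus\Bigl(\A_0\cup
   \bigcup_{e\text{ with head }v}N(\key(e))\Bigr),\label{eq:token}\\
 \{F\}&=\bigcap_{u\in F}N(u)\ \setminus
   \bigcup_{u\in\widehat F\setminus F}N(u).\label{eq:address}
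\end{align}
For \eqref{eq:token}, note that $N(\key(e))$ contains $\Sub(e)$ and no token of
the level of $v$. For \eqref{eq:address}, the intersection contains no token
because $|F|\ge2$. So it consists of the addresses $F'\supseteq F$, and these lie
in $\widehat F$ by Lemma~\ref{lem:trace}(a).

Order the vertices as $\A_0,\T_0,\A_1,\dots,\T_{g-1},\A_g$, with the tokens of
each level ordered by layer. Each equation refers only to earlier vertices. If a
formula $\psi_w$ defines $\{w\}$, then $\neg\Diamond\psi_w$ defines $N(w)$. So we
obtain such formulas for all these vertices, of total size $O(q|V|)$. No equation
uses $N(F)$ with $F\in\A_g$, so the formulas define the same singletons in every
$G_F$.

Let $\varphi=\bigwedge_{F\in\A_g}\Diamond\psi_F$. It holds at $b$ in all of the
graphs, and at $a$ only in $G$. In $G$, the vertices $a$ and $b$ have the same
propositions and the same successors, so they are bisimilar.
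\end{proof}

\subsection{Analysis of a Run}

Fix a run on $G$ with $k$ sets and at most $T$ steps. We call
$\A_0,\T_0,\A_1,\T_1,\dots,\A_g,\T_g$, in this order, the \emph{strata}. Consider
a step with argument $S$, and let $U=V\setminus\Pre(S)$. If $S$ or $U$ is empty,
then the result separates nothing. Otherwise the step \emph{uses} the vertices of
$S$ in the last stratum that meets $S$. If moreover $U$ contains a token, then
the step \emph{opens} these vertices.

\begin{lemma}\label{lem:step}
Let $S$ and $U$ be nonempty.
\begin{enumerate}
\item[(a)] If $U$ contains a token, then $S$ has at most one vertex in each
stratum. The step opens exactly one vertex $w$, and the tokens in $U$ form a
union of sets $\Sub(x)$ with $\key(x)=w$.
\item[(b)] If $U$ meets $\A_j$ with $j\ge1$, then $S\subseteq\T_{j-1}$ and
$U\cap\A_j=\{F\in\A_j\mid S\subseteq F\}$.
\item[(c)] The step uses at most $q$ tokens.
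\end{enumerate}
\end{lemma}
\begin{proof}
The nodes with keys in a given stratum are the nodes of one depth of the forest,
and later strata correspond to greater depths. So for distinct $w,w'$ in one
stratum, $N(w)$ and $N(w')$ share no token. If $w'$ lies in an earlier stratum
than $\key(x)$, then $\Sub(x)$ is contained in $N(w')$ or disjoint from it. This
proves (a). Part (b) is the definition of $N$. If a token $v$ is used, then
$U\subseteq N(v)$, so (a) or (b) applies. This gives~(c).
\end{proof}

\begin{lemma}\label{lem:count}
Let $1\le j\le g$ and let $J$ be an interval.
\begin{enumerate}
\item[(a)] If $J$ uses at most half of $\T_{j-1}$, then it opens at most
$\delta m_j/8$ addresses of $\A_j$.
\item[(b)] Among the tokens of $\T_j$ whose key is not opened in $J$, at most
$Km_j/B$ are opened in $J$, and at most $qKm_j/B$ are used in $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $A$ be the set of tokens of $\T_{j-1}$ used in $J$. Suppose that two
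addresses of $\A_j$ have the same trace on $A$ and the same color at the start of
$J$. By Lemma~\ref{lem:step}(b), no result in $J$ separates them. So no argument
separates them, and by Lemma~\ref{lem:step}(a) neither is opened. The claim now
follows from~\eqref{eq:traces}.

(b) Classify these tokens by their parent wire and by their color at the start of
$J$. There are at most $Km_j/B$ classes. By Lemma~\ref{lem:step}(a), no result in
$J$ splits a class, so no argument does. Hence a class with an opened token has
one element, and a class with a used token has at most $q$ elements.
\end{proof}

\para{The Potential.}
A \emph{$j$-window} is an interval that opens exactly $\delta m_j/2$ distinct
addresses of $\A_j$. Let $I$ be an interval and $e$ a wire. A token
$u\in\Sub(e)$ is \emph{hidden below $e$} in $I$ if $I$ opens no key of a node on
the forest path from $e$ to $u$, excluding $e$ and including $u$. Let
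$c_I(e)\le K$ be the number of colors that these tokens have at the end of $I$.

By Lemma~\ref{lem:step}(a), no result in $I$ separates two tokens hidden below
$e$. So if their colors differ at the end of $I$, then they differ at all times
of $I$.

\begin{proposition}\label{prop:increment}
Let $1\le j<g$ and let $I$ be a $(j+1)$-window. There is a $j$-window
$I'\subseteq I$ such that the average of $c_{I'}$ over $E_{j-1}$ exceeds the
average of $c_I$ over $E_j$ by at least $\eta/4$.
\end{proposition}

We prepare the proof. Write $m=m_j$ and $c=c_I$. For each $e\in E_j$ choose a set
$Q(e)$ of $c(e)$ tokens that are hidden below $e$ in $I$ and have pairwise
different colors throughout $I$. The wire $e$ is \emph{done} at a time of $I$ if
the color of its head does not occur in $Q(e)$. Two pebbling rules hold
within~$I$.
\begin{enumerate}
\item[(R1)] \emph{A step after which $e$ is newly done opens the tail of $e$.}
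Indeed, its result separates the head of $e$ from some $u\in Q(e)$. By
Lemma~\ref{lem:step}(a), it opens the key of a node on the path from $e$ to $u$.
As $u$ is hidden, this node is $e$.
\item[(R2)] \emph{If step $t$ uses $v\in\T_j$, then all wires into $v$ are done
at time $t-1$.} Indeed, $S_t$ contains $v$ and no token of a later level, so
Lemma~\ref{lem:color} applies.
\end{enumerate}

For a group $y$ of level $j$, let $\bar c(y)$ be the average of $c$ over the
wires into $y$. A wire $e$ into $y$ is \emph{active} if
$c(e)\ge\bar c(y)-\frac12$. A group is \emph{pebbled} at a given time if some
active wire into it is done. The next lemma is the only place where we use the
bound~$T$.

\begin{lemma}\label{lem:pebble}
Let at most an $\eta$ fraction of $E_j$ be inactive, and let $J_0\subseteq I$ use
more than half of $\T_j$. Then at some time of $J_0$ at least $m/8$ groups are
pebbled.
\end{lemma}
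\begin{proof}
Suppose not. Call a link bad if at least $\Delta m/32$ of its $\Delta m$ wires
are inactive. At most a $32\eta=2^{-20}$ fraction of the links is bad. At least
$L/3$ layers contain $m/4$ or more tokens used in $J_0$. By
Lemma~\ref{lem:depth}, a path of $\sqrt L$ good links ends in such a layer.

Let $x\to x'$ be a good link, and let $J\subseteq J_0$ use at least $m/4$ tokens
of layer $x'$. More than $m/8$ of them lie in groups that are not pebbled at the
start of $J$. By (R2) and (R1), the interval $J$ opens the tail of every active
wire into these tokens. If $m/2$ tokens of layer $x$ were not opened in $J$, then
the expander would give $\Delta m/32$ inactive wires on this link, and the link
would be bad. So $J$ opens more than $m/2$ tokens of layer $x$. A step opens at
most one vertex. Therefore $J$ contains two disjoint intervals that each open,
and hence use, at least $m/4$ tokens of layer $x$.

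Going backwards along the path, we find $2^{\sqrt L}>T$ disjoint nonempty
intervals. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:increment}]
\emph{Choice of the window.}
Cut $I$ into consecutive intervals $I_1$ and $I_2$ that each open at least
$\delta m_{j+1}/4$ addresses of $\A_{j+1}$. By Lemma~\ref{lem:count}(a), each of
them uses more than $Lm/2$ tokens of $\T_j$. Since $\delta m/2+qKm/B<Lm/2$,
Lemma~\ref{lem:count}(b) shows that $I_1$ opens more than $\delta m/2$ addresses
of $\A_j$. So every time $t$ of $I_2$ is the end of a $j$-window $I'\subseteq I$.
If at most an $\eta$ fraction of $E_j$ is inactive, we take the time $t$ given by
Lemma~\ref{lem:pebble} for $J_0=I_2$. Otherwise we take any time $t$ of $I_2$.

\para{Quiet wires.}
A group of level $j$ is \emph{touched} if $I'$ opens one of its tokens or the key
of one of its tokens. By Lemma~\ref{lem:count}(b), at most
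$\delta m/2+Km/B\le\delta m$ groups are touched. A wire of $E_j$ is \emph{quiet}
if neither of its ends lies in a touched group. Let $\tau(y)$ be the fraction of
the wires into $y$ that are not quiet. The average of $\tau$ over the groups is
at most $2\delta$.

Let $c'(y)$ be the value of $c_{I'}$ at the wire of $E_{j-1}$ to which $y$ is
assigned. We must show that $c'-\bar c$ has average at least $\eta/4$ over the
groups. Let $e$ be a quiet wire into $y$, with head $v$. In $I'$, all tokens of
$Q(e)\cup\{v\}$ are hidden below the parent of $v$. Therefore
\begin{equation}\label{eq:gain}
 c'(y)\ge c(e),\qquad\text{and}\qquad
 c'(y)\ge c(e)+1\ \text{ if $e$ is done at time $t$.}
\end{equation}
Averaging over the wires into $y$, and using $c\le K$ for those that are not
quiet, we get for every $y$
\begin{equation}\label{eq:loss}
 c'(y)\ge\bar c(y)-K\tau(y).
\end{equation}

\para{Case 1: at most an $\eta$ fraction of the wires is inactive.}
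At time $t$, choose a done active wire into each of $m/8$ pebbled groups. A group
contains the head of at most one chosen wire and the tails of at most $\Delta$.
So at least $m/8-(\Delta+1)\delta m\ge m/16$ chosen wires are quiet. For the
groups of their heads, \eqref{eq:gain} gives $c'(y)\ge\bar c(y)+\frac12$. We
use~\eqref{eq:loss} for the other groups. The average of $c'-\bar c$ is at least
$1/32-2K\delta\ge\eta/4$.

\para{Case 2: more than an $\eta$ fraction of the wires is inactive.}
Let $\iota(y)$ be the fraction of inactive wires into $y$, and write
$x^+=\max(x,0)$. Over the wires $e$ into $y$, the quantities $(c(e)-\bar c(y))^+$
and $(\bar c(y)-c(e))^+$ have the same average. This average is at least
$\iota(y)/2$. For quiet $e$, \eqref{eq:gain} and \eqref{eq:loss} give
\[
 (c(e)-\bar c(y))^+\le c'(y)-\bar c(y)+K\tau(y).
\]
For the other wires the left side is at most $K$. Hence
$\iota(y)/2\le c'(y)-\bar c(y)+2K\tau(y)$. So the average of $c'-\bar c$ is at
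least $\eta/2-4K\delta\ge\eta/4$.
\end{proof}

\subsection{Symbolic Resources}

\begin{theorem}\label{thm:graphs}
There is a constant $C$ with the following property. Consider a set-based
symbolic algorithm with $k\ge1$ sets and at most $T\ge2$ predecessor operations.
Suppose that, on all graphs with at most $n$ vertices and two propositions, it
decides bisimilarity, or it model checks all modal formulas of size at most
$Cn\log n$. Then
\[
 (2^k\log T)^{C2^k}>n .
\]
In particular, $T\ge2^{n^{\Omega(1)}}$ for every constant $k$. If $T$ is
quasi-polynomial in $n$, then $k\ge\log\log n-\log\log\log n-O(1)$.
\end{theorem}
\begin{proof}
Suppose that the inequality fails. For $C$ large enough, \eqref{eq:size} and
Lemma~\ref{lem:formula} show that the algorithm distinguishes $G$ from every
$G_F$. The result of a step differs between $G$ and $G_F$ only if its argument is
$\{F\}$, and such a step opens $F$. By Lemma~\ref{lem:adv}, each $F\in\A_g$ is
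opened with probability at least $1/3$. So some run on $G$ opens a third of
$\A_g$, and this run contains a $g$-window.

Apply Proposition~\ref{prop:increment} for $j=g-1,\dots,1$. We obtain an interval
$I$ for which the average of $c_I$ over $E_0$ is at least $(g-1)\eta/4>K$. But
there are only $K$ colors.
\end{proof}

On our instances, this space bound is exact up to an additive constant.

\begin{proposition}\label{prop:sharp}
There is a constant $C'$, independent of $k$ and $T$, such that $k+C'$ sets and
$|V|^{C'}$ symbolic operations suffice to distinguish $G$ from all $G_F$.
\end{proposition}
\begin{proof}
We find the vertices in the order of the proof of Lemma~\ref{lem:formula}. For
the vertices found so far, we store the number of the stratum in binary. This
takes $\lceil\log(2g+3)\rceil=k+O(1)$ sets.

The singleton of a vertex that has been found can be recomputed as follows. In
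$\A_0$ we iterate~\eqref{eq:first}. For a token $v\in\T_j$ we intersect
$N(\key(v))$ with the found part of $\T_j$, which takes one recursive call. For
any other address we evaluate~\eqref{eq:address} inside the found part of its
stratum, which takes $q$ recursive calls. The intermediate results of the pending
calls lie in different strata, so one set holds all of them. A recomputation
costs $q^g\cdot\mathrm{poly}(|V|)$ operations, and $q^g\le P^g\le|V|$.

With one more set for accumulation, \eqref{eq:first}--\eqref{eq:address} give the
next vertex. At the end we test whether $a\in\Pre(\{F\})$ for every $F\in\A_g$.
\end{proof}

\begin{corollary}
Consider game graphs in which Even must produce a label sequence with a prefix
accepted by an explicitly given deterministic finite automaton of polynomial
size. An algorithm that stores sets of vertices of the game graph needs
$\Omega(\log\log n)$ sets to solve these games with quasi-polynomially many
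operations. With constantly many sets it needs $2^{n^{\Omega(1)}}$ operations.
\end{corollary}
\begin{proof}
Take a graph with vertex set $V$ and a formula in negation normal form. The game
has the vertex set
$V\times\{\mathrm{hub},\vee,\wedge,\Diamond,\Box,\mathrm{left},\mathrm{right}\}$.
Odd owns the copies $\wedge$ and $\Box$. The hub of $u$ leads to the copies
$\vee,\wedge,\Diamond,\Box$ of $u$. The copies $\vee$ and $\wedge$ lead to the
left and the right copy, which lead back to the hub. The copies $\Diamond$ and
$\Box$ lead to the hubs of the successors of $u$. A label shows the kind of the
copy and the propositions of $u$.

The automaton tracks the current subformula. It rejects if Even leaves a hub
through a copy that does not match the outermost connective. At a hub where the
subformula is a literal, it accepts if the literal holds and rejects otherwise.
This is the usual evaluation game, so Even wins from the hub of $u$ if and only
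if $u$ satisfies the formula.

A set of the game consists of seven subsets of $V$, and an operation on the game
is simulated by $O(1)$ operations on the graph. So Theorem~\ref{thm:graphs}
applies with $7k+O(1)$ sets.
\end{proof}

\section{Conclusion}

Symbolic space can make the difference between polynomially and exponentially
many symbolic operations. For mean-payoff games, energy games and progress
measures on game structures, the threshold is $\Theta(\log n)$ sets. For
bisimilarity and modal model checking on graphs, it lies between
$(1-o(1))\log\log n$ and $\log n+O(1)$. We leave three questions open. What is
the threshold on graphs? Does Theorem~\ref{thm:graphs} remain true with a
successor operation? Can parity games be solved with constantly many sets and
polynomially many operations?

\begin{thebibliography}{99}\small

\bibitem{dAHM01} L.~de Alfaro, T.~A. Henzinger, R.~Majumdar. Symbolic algorithms
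for infinite-state games. \emph{CONCUR}, 2001.

\bibitem{AMS19} N.~Alon, G.~Moshkovitz, N.~Solomon. Traces of hypergraphs.
\emph{J. London Math. Soc.} 100, 2019.

\bibitem{ANP21} A.~Arnold, D.~Niwi\'nski, P.~Parys. A quasi-polynomial black-box
algorithm for fixed point evaluation. \emph{CSL}, 2021.

\bibitem{BR95} B.~Bollob\'as, A.~J. Radcliffe. Defect Sauer results.
\emph{J. Combin. Theory Ser. A} 72, 1995.

\bibitem{BFLMS08} P.~Bouyer, U.~Fahrenberg, K.~G. Larsen, N.~Markey, J.~Srba.
Infinite runs in weighted timed automata with energy constraints.
\emph{FORMATS}, 2008.

\bibitem{CDHL18} K.~Chatterjee, W.~Dvo\v{r}\'ak, M.~Henzinger, V.~Loitzenbauer.
Lower bounds for symbolic computation on graphs: strongly connected components,
liveness, safety, and diameter. \emph{SODA}, 2018. arXiv:1711.09148.

\bibitem{CDHS18} K.~Chatterjee, W.~Dvo\v{r}\'ak, M.~Henzinger, A.~Svozil.
Quasipolynomial set-based symbolic algorithms for parity games. \emph{LPAR},
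2018. arXiv:1909.04983.

\bibitem{CLY24} X.~Chen, Y.~Li, M.~Yannakakis. Computing a fixed point of
contraction maps in polynomial queries. \emph{STOC}, 2024.

\bibitem{CDFJLP19} W.~Czerwi\'nski, L.~Daviaud, N.~Fijalkow, M.~Jurdzi\'nski,
R.~Lazi\'c, P.~Parys. Universal trees grow inside separating automata:
quasi-polynomial lower bounds for parity games. \emph{SODA}, 2019.

\bibitem{EGS75} P.~Erd\H{o}s, R.~L. Graham, E.~Szemer\'edi. On sparse graphs with
dense long paths. \emph{Comput. Math. Appl.} 1, 1975.

\bibitem{HMR05} T.~A. Henzinger, R.~Majumdar, J.-F. Raskin. A classification of
symbolic transition systems. \emph{ACM Trans. Comput. Log.} 6, 2005.

\bibitem{JC26} S.~Jha, P.~Chalasani. Polynomially many queries suffice for
black-box nested fixpoint evaluation. arXiv:2612.42286, 2026.

\bibitem{JMT} M.~Jurdzi\'nski, R.~Morvan, K.~S. Thejaswini. Universal algorithms
for parity games and nested fixpoints. arXiv:2001.04333.

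\bibitem{LT82} T.~Lengauer, R.~E. Tarjan. Asymptotically tight bounds on
time-space trade-offs in a pebble game. \emph{J. ACM} 29, 1982.

\bibitem{LS10} P.~Liberatore, M.~Schaerf. On the size of data structures used in
symbolic model checking. arXiv:1012.3018, 2010.

\bibitem{Parys} P.~Parys. Some results on complexity of $\mu$-calculus evaluation
in the black-box model. \emph{RAIRO Theor. Inform. Appl.} 47, 2013.

\bibitem{PTC77} W.~J. Paul, R.~E. Tarjan, J.~R. Celoni. Space bounds for a game
on graphs. \emph{Math. Systems Theory} 10, 1977.

\bibitem{RD16} L.~Ren, S.~Devadas. Proof of space from stacked expanders.
\emph{TCC}, 2016.

\bibitem{Sch83} G.~Schnitger. On depth-reduction and grates. \emph{FOCS}, 1983.

\bibitem{ZP96} U.~Zwick, M.~Paterson. The complexity of mean payoff games on
graphs. \emph{Theoret. Comput. Sci.} 158, 1996.

\end{thebibliography}
\end{document}
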